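\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exam}{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ev}{\mathrm{ev}}

\title{Congruence Closure Modulo Permutation Equations\\ by a Single Inference Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kim and Lynch that a congruence closure modulo a fixed finite set of permutation equations can be computed in cubic time, also in the presence of a binary symbol satisfying idempotency ($I$), nilpotency ($N$), unit ($U$), $I\cup U$, or $N\cup U$. The construction has one inference rule, which identifies two constants. The Church--Rosser property is proved by evaluating terms from the leaves upwards, without critical pairs. The same argument gives quadratic time, both for the closure and for the ground word problem. In the cases containing $U$, the unit must be allowed to occur in the rewrite rules like a new constant; we show that a closure need not exist otherwise.
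\end{abstract}

\section{Introduction}
Whether a ground equation follows from finitely many others can be decided by congruence closure~\cite{Kozen,Shostak,NO,DST}, a basic component of program verifiers and SMT solvers. The classical procedures maintain a partition of the subterms of the input and merge its classes until it is compatible with the function symbols.

Kapur~\cite{Kapur97} recast this computation as ground completion, with new constants naming the subterms. Bachmair, Tiwari, and Vigneron~\cite{BTV} developed his approach into the calculus of \emph{abstract congruence closure}. Its output is a convergent system of flat rules, so that arbitrary ground terms can afterwards be compared through their normal forms.

Several extensions deal with interpreted symbols, among them associative-commutative symbols~\cite{BTV,Kapur23} and group operations~\cite{Kim}. Closer to our subject, Baader and Kapur~\cite{BK20,BK22} extended Kapur's construction to decide the ground word problem in polynomial time for commutative symbols and for symbols defined by strongly shallow identities. For shallow theories over a fixed signature, which include the theories considered here, a polynomial bound for the word problem was obtained by Nieuwenhuis~\cite{Nieuwenhuis} through saturation under basic paramodulation.

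A \emph{permutation equation} says that a function is invariant under some rearrangement of its arguments. Let $E$ be a fixed finite set of such equations, and let $B$ be empty or one of the rule sets $I$, $N$, $U$, $I\cup U$, $N\cup U$. Kim and Lynch~\cite[Theorem~10]{KL} construct, in $O(n^3)$ time, a congruence closure modulo $E\cup B$ for ground equations of total size $n$. This asks for more than a solution of the word problem: the computed rules together with $B$ have to be convergent modulo $E$, even on terms with variables. Their proof analyzes fair derivations in a calculus with eight inference rules. It uses a lexicographic path ordering, the critical pair lemma for rewriting modulo equations~\cite{Bachmair}, and a table-based test for $E$-equivalence~\cite{Avenhaus}.

In this paper, we prove that theorem without these tools. We name the subterms of the input and repeatedly identify two names that are forced to be equal. Every step removes a name, so there are at most $n$ steps, in whatever order they are taken. This loop is the classical one, and the use of names follows~\cite{Kapur97,BK20}. What makes it sufficient is Lemma~\ref{lem:cr}: for rules of the shape that we obtain, agreement of the rewrite steps \emph{at the root} already implies the Church--Rosser property modulo $E$. The lemma is proved by interpreting each symbol as the operation ``build the term, then rewrite once at the root if possible''. This adapts the extension of a partial algebra to a model, used by Evans~\cite{Evans} and in the completeness proofs of~\cite{Shostak,NO}. The idea of proving confluence by means of a model is also known; see Plaisted~\cite{Plaisted}.

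We obtain the bound $O(n^3)$ from first principles, and $O(n^2)$ by adding radix sorting. For $B=\emptyset$, $I$, or $N$, the output satisfies the definition of~\cite{KL} exactly as it is written. For the three sets containing $U$, that definition cannot always be satisfied (Example~\ref{ex:unit}), and we prove the theorem after one correction: the unit $0$ may itself serve as a name. The result on the word problem does not depend on this convention.

\section{Preliminaries}
Our notation for rewriting follows~\cite{BN,KL}. Let $\F$ be a finite set of function symbols with fixed arities, constants included. The terms over $\F$ and a set $\X$ of variables form $\T(\F,\X)$, and the ground terms form $\T(\F)$. The size $|t|$ counts the symbol occurrences in $t$. A term $f(a_1,\ldots,a_k)$ with $k\ge 0$ is \emph{flat} if each $a_i$ is a variable or a constant. For a set $A$ of equations or rules, $\approx_A$ is the least congruence containing all instances of the members of $A$.

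Throughout, $E$ is a finite set of \emph{permutation equations}
\[
f(x_1,\ldots,x_k)\approx f(x_{\pi(1)},\ldots,x_{\pi(k)}),
\]
where $f\in\F$, the variables $x_i$ are distinct, and $\pi$ permutes $\{1,\ldots,k\}$. A step with such an equation either rearranges the arguments of a term or takes place inside one argument. Induction on the number of steps gives the following fact.
\begin{itemize}
\item[$(*)$] $E$-equivalent terms have the same head symbol and, up to order and $E$-equivalence, the same arguments. In particular, a variable or a constant is $E$-equivalent only to itself.
\end{itemize}

Let $Q$ be a rewrite system. If $t\approx_E l\sigma$ for a rule $l\to r\in Q$ and a substitution $\sigma$, we call $r\sigma$ a \emph{root reduct} of $t$ (w.r.t.\ $Q$). By definition, $E$-equivalent terms have the same root reducts. A step $\to_{Q,E}$ replaces a subterm by one of its root reducts. We write $s\downarrow_Q t$ if
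\[
s\xrightarrow{*}_{Q,E}u\approx_E v\xleftarrow{*}_{Q,E}t
\]
for some $u$ and $v$. The system $Q$ is \emph{Church--Rosser modulo $E$} if $s\approx_{Q\cup E}t$ implies $s\downarrow_Q t$. It is \emph{convergent modulo $E$} if, in addition, no sequence of $Q$-steps and $E$-steps contains infinitely many $Q$-steps.

\section{Congruence closure modulo permutation equations}
For a binary symbol $g\in\F$ and a constant $0\in\F$, put
\[
I=\{g(x,x)\to x\},\qquad N=\{g(x,x)\to 0\},\qquad U=\{g(x,0)\to x,\ g(0,x)\to x\}.
\]
From now on, $B$ is one of $\emptyset$, $I$, $N$, $U$, $I\cup U$, $N\cup U$. The symbol $g$ may or may not occur in $E$. The input is a finite set $P$ of equations between terms of $\T(\F)$, and $n$ is the total size of their sides.

\begin{defn}\label{def:rules}
Given a set $K$ of constants outside $\F$, the \emph{names} are the elements of $K$ and, if $B$ contains the unit rules, the constant $0$. A \emph{$D$-rule} has the form $f(c_1,\ldots,c_k)\to c$ with $k\geq 0$, where $c_1,\ldots,c_k,c$ are names and $f\in\F$ is not a name. A \emph{$C$-rule} has the form $c\to d$ with $c,d\in K$.
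\end{defn}

\begin{defn}\label{def:closure}
A set $R$ of $D$-rules and $C$-rules is a \emph{congruence closure modulo $E\cup B$ for $P$} if
\begin{enumerate}[label=(\alph*),nosep]
\item every $c\in K$ satisfies $t\overset{*}{\longleftrightarrow}_{R,E}c$ for some $t\in\T(\F)$;
\item $R\cup B$ is convergent modulo $E$ on $\T(\F\cup K,\X)$;
\item for $s,t\in\T(\F)$, we have $s\approx_{P\cup B\cup E}t$ if and only if $s\downarrow_{R\cup B}t$.
\end{enumerate}
\end{defn}

These are Definitions~2 and~4 of~\cite{KL}, except that only the elements of $K$ serve as names there. The next example shows why a correction is needed.

\begin{exam}\label{ex:unit}
Let $B$ contain $U$, and let $P=\{a\approx 0\}$ for a constant $a\neq 0$. Suppose that $R$ is a closure in which $0$ is not used as a name. Then a constant can be rewritten only to elements of $K$. Since $a\downarrow_{R\cup B}0$ by (c), there must be a rule $0\to c$ with $c\in K$. Hence $x\leftarrow g(x,0)\to g(x,c)$. No rule applies at the root of a term $g(x,d)$ with $d\in K$, so all reducts of $g(x,c)$ have this form. None is $E$-equivalent to the irreducible term $x$, which contradicts (b).
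\end{exam}

The correction is presumably what was intended in~\cite{KL}, since the REWRITE rule of that paper can use $U$ only if $0$ occurs as an argument in a $D$-rule. The unit of a group is likewise kept irreducible in~\cite{Kim}.

We turn to the construction. Let $S$ consist of the subterms occurring in $P$, together with $0$ if it occurs in $B$. Choose distinct new constants $c_s$ for $s\in S$, except that $c_0=0$ if $B$ contains the unit rules. Write $z$ for $c_0$, and let $B_z$ be $B$ with $0$ replaced by $z$. Thus $B_z=B$ unless $B=N$. If $0\notin S$, all clauses mentioning $z$ are to be ignored.

\begin{defn}\label{def:naming}
A \emph{naming} is a map $\nu\colon S\to\{c_s\mid s\in S\}$ with $\nu(0)=z$. Its rewrite system $R_\nu$ consists of the rules
\[
f(\nu(s_1),\ldots,\nu(s_k))\to\nu(s)\qquad\text{for } s=f(s_1,\ldots,s_k)\in S,\ k\ge 0,
\]
where the rule $0\to 0$ is omitted if $z=0$. Two distinct names \emph{clash} if
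\begin{enumerate}[label=(\roman*),nosep]
\item they are $\nu(s)$ and $\nu(t)$ for an equation $s\approx t$ of $P$, or
\item they are root reducts, w.r.t.\ $R_\nu\cup B_z$, of the same left-hand side of $R_\nu$.
\end{enumerate}
\end{defn}

All rules of $R_\nu$ are $D$-rules, and induction on $s$ gives
\begin{equation}\label{eq:name}
s\xrightarrow{*}_{R_\nu}\nu(s)\qquad\text{for all } s\in S.
\end{equation}
By $(*)$, a root reduct of a left-hand side $l$ of $R_\nu$ is a right-hand side of $R_\nu$, an argument of $l$, or $z$. It is therefore always a name in $\nu(S)$.

Figure~\ref{fig:merge} shows the only inference rule. A \emph{derivation} starts from the naming $s\mapsto c_s$ and applies MERGE in any order. A naming reached in a derivation is \emph{final} if it has no clash.

\begin{figure}[ht]
\centering
\fbox{\parbox{0.9\linewidth}{
\[
\text{MERGE:}\qquad\frac{\nu}{\nu[c:=d]}\qquad\text{if $c$ and $d$ clash and $c\neq z$.}
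\]
\centering The naming $\nu[c:=d]$ is $\nu$ with the value $c$ replaced everywhere by $d$.\par\medskip}}
\caption{The inference rule}\label{fig:merge}
\end{figure}

\begin{lem}\label{lem:sound}
Let $\nu$ be reached in a derivation, and let $s,t\in\T(\F)$. If $s\approx_{R_\nu\cup B\cup E}t$, then $s\approx_{P\cup B\cup E}t$.
\end{lem}
\begin{proof}
Write $u\equiv v$ if $u$ and $v$ become equal modulo $P\cup B\cup E$ when every name $c_w$ is replaced by the term $w$. This is a congruence containing all instances of $P$, $B$, $B_z$, and $E$, and it agrees with $\approx_{P\cup B\cup E}$ on $\T(\F)$. It suffices to show that it contains $R_\nu$.

By the definition of $R_\nu$, this follows from the invariant that $\nu(w)\equiv w$ for all $w\in S$. The invariant holds initially. If it holds for $\nu$, then clashing names are related by $\equiv$: in case (i) because $\equiv$ contains $P$, and in case (ii) because it contains all instances of $R_\nu\cup B_z\cup E$. Hence MERGE preserves the invariant.
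\end{proof}

The next lemma takes the place of the critical pair lemma. It assumes neither termination nor left-linearity. An \emph{atom} of a rewrite system $Q$ is a variable, or a constant that is not a left-hand side of $Q$.

\begin{lem}\label{lem:cr}
Let every rule of $Q$ have the form $f(a_1,\ldots,a_k)\to a$, where $k\ge 0$ and $a_1,\ldots,a_k,a$ are atoms of $Q$. If the root reducts of each term are pairwise $E$-equivalent, then $Q$ is Church--Rosser modulo $E$.
\end{lem}
\begin{proof}
Let $\rho(t)$ be some root reduct of $t$ if there is one, and let $\rho(t)=t$ otherwise. Since $E$-equivalent terms have the same root reducts, the hypothesis gives
\begin{equation}\label{eq:rho}
\rho(s)\approx_E\rho(t)\ \text{ if } s\approx_E t,
\qquad\qquad
\rho(l\tau)\approx_E r\tau\ \text{ if } l\to r\in Q,
\end{equation}
for every substitution $\tau$. Evaluate terms by
\[
\ev(x)=x,\qquad \ev(f(t_1,\ldots,t_k))=\rho\bigl(f(\ev(t_1),\ldots,\ev(t_k))\bigr).
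\]
By induction, $t\xrightarrow{*}_{Q,E}\ev(t)$. So it is enough to prove that $s\approx_{Q\cup E}t$ implies $\ev(s)\approx_E\ev(t)$. The latter relation between $s$ and $t$ is a congruence by~\eqref{eq:rho}, and we check that it contains all instances of $E$ and $Q$.

Given a substitution $\sigma$, define $\tau$ by $x\tau=\ev(x\sigma)$. A constant atom has no root reduct by $(*)$, so $\ev(a\sigma)=a\tau$ for every atom $a$. With~\eqref{eq:rho}, this yields
\begin{align*}
\ev(l\sigma)&=\rho(l\tau)\approx_E\rho(r\tau)=\ev(r\sigma) &&\text{for } l\approx r\in E,\\
\ev(l\sigma)&=\rho(l\tau)\approx_E r\tau=\ev(r\sigma) &&\text{for } l\to r\in Q.\qedhere
\end{align*}
\end{proof}

\begin{thm}\label{thm:correct}
\textup{(i)} Every derivation has at most $n$ steps, and a maximal one ends in a final naming.\\
\textup{(ii)} If $\nu$ is final, then $R_\nu$ is a congruence closure modulo $E\cup B$ for $P$ in the sense of Definition~\ref{def:closure}, with $K=\nu(S)\setminus\F$.
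\end{thm}
\begin{proof}
(i) Clashing names lie in $\nu(S)$, so each step removes one element from $\nu(S)$ and leaves it nonempty. Initially this set has $|S|\le n+1$ elements. Of two clashing names at least one differs from $z$, so MERGE applies whenever there is a clash.

(ii) Put $R=R_\nu$ and $Q=R\cup B_z$. Condition (a) holds by~\eqref{eq:name}.

For (b), we apply Lemma~\ref{lem:cr} to $Q$. Its rules have the required form, because no name is a left-hand side. Consider a term $t$ that has a root reduct. If $t$ is $E$-equivalent to a left-hand side of $R$, then it has only one root reduct, as there is no clash. Otherwise all its root reducts come from $B_z$, and $t=g(u,v)$. Recall that $B_z$ has at most one rule with left-hand side $g(x,x)$. We use $(*)$ in two cases.
\begin{itemize}[nosep]
\item If neither argument is $z$, then no unit rule applies. The root reducts are all $E$-equivalent to $u$ (idempotency) or all equal to $z$ (nilpotency).
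\item If one argument is $z$ and the other is $w$, then a unit rule yields a term $E$-equivalent to $w$. The rule for $g(x,x)$ applies only if $w=z$, and then it yields $w$ as well.
\end{itemize}
Thus $Q$ is Church--Rosser modulo $E$. So is $R\cup B$: if $B\neq B_z$, then $0\to z\in R$, so the two systems induce the same congruence, and a step with $g(x,x)\to z$ is a step with $g(x,x)\to 0$ followed by one with $0\to z$.

To finish (b), give names weight $1$ and all other symbols, variables included, weight $2$. An $E$-step preserves the total weight of a term, and every step with $R\cup B$ lowers it. Hence $R\cup B$ is convergent modulo $E$.

For (c), every equation $s\approx t$ of $P$ has $\nu(s)=\nu(t)$, so it follows from $R$ by~\eqref{eq:name}. Together with Lemma~\ref{lem:sound}, this shows that $\approx_{P\cup B\cup E}$ and $\approx_{R\cup B\cup E}$ agree on $\T(\F)$. By (b), the second relation is $\downarrow_{R\cup B}$.
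\end{proof}

It remains to count the cost of finding a clash. As in~\cite{KL}, the set $E$ is fixed, and the constants in the time bounds may depend on it. Operations on symbols and array indices have unit cost.

\begin{thm}\label{thm:main}
Fix a finite set $E$ of permutation equations, and let $B$ be one of $\emptyset$, $I$, $N$, $U$, $I\cup U$, $N\cup U$. For ground equations $P$ of total size $n$, a congruence closure modulo $E\cup B$ for $P$ \textup{(}with $0$ admitted as a name if $U\subseteq B$\textup{)} can be computed in $O(n^2)$ time.
\end{thm}
\begin{proof}
We compute a maximal derivation and output $R_\nu$ for its final naming. To build $S$, visit the subterm occurrences of $P$ from the leaves upwards, and compare each with the earlier ones by its head symbol and the numbers already assigned to its arguments. The arities sum to at most $n$, so this takes $O(n^2)$ time. Within the same bound, we number the symbols in use and the names by $1,\ldots,m$ with $m=O(n)$.

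The system $R_\nu$ has total size $O(n)$, and a MERGE step updates $\nu$ and $R_\nu$ in $O(n)$ time. By Theorem~\ref{thm:correct}, it suffices to find a clash, or to see that there is none, in $O(n)$ time.

The left-hand sides of $R_\nu$ are flat. If the head of such a term does not occur in $E$, then the term is alone in its $E$-class. Otherwise its arity $k$ is bounded, and its class has at most $k!$ members by $(*)$. These are listed in constant time by applying the equations of $E$ until no new term appears.

One scan of $P$ finds the clashes of type (i). One scan of $R_\nu$ tests whether a rule $l\to c$ has a $B_z$-root reduct of $l$ different from $c$. The remaining clashes come from two rules of $R_\nu$ with $E$-equivalent left-hand sides and different right-hand sides. Give each rule, as its key, the lexicographically least member of the class of its left-hand side. Then sort the rules by key, and compare the right-hand sides of neighbors with equal keys. Radix sorting orders strings of total length $L$ over $\{1,\ldots,m\}$ in $O(L+m)$ time~\cite[Section~3.2]{AHU}, which here is $O(n)$.
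\end{proof}

Sorting, which is also used in~\cite{NO}, is needed only for the improved bound. Comparing all pairs of left-hand sides costs $O(n^2)$ per step and gives the bound $O(n^3)$ of~\cite{KL}. In that version, any linear time test for the $E$-equivalence of flat terms, such as the table-based test used there, can replace the listing of classes.

\begin{cor}
For fixed $E$ and $B$ as in Theorem~\ref{thm:main}, whether ground terms $s$ and $t$ satisfy $s\approx_{P\cup B\cup E}t$ can be decided in $O((n+|s|+|t|)^2)$ time.
\end{cor}
\begin{proof}
Add $s\approx s$ and $t\approx t$ to $P$, and compute a final naming $\nu$. By Theorem~\ref{thm:correct} and~\eqref{eq:name}, the equation holds if and only if $\nu(s)\downarrow_{R_\nu\cup B}\nu(t)$. Names are irreducible, so by $(*)$ this means $\nu(s)=\nu(t)$.
\end{proof}

The proofs also cover a fixed union of such sets $B$ for several distinct symbols $g$ with the same constant $0$, since rules for different symbols never apply at the root of the same term.

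\section{Example of congruence closure modulo $E\cup B$}
Let $E=\{f(x_1,x_2,x_3)\approx f(x_2,x_3,x_1)\}$ and $B=N\cup U$, so that $z=0$. With constants $a,b,e$ and a unary symbol $h$, let
\[
P=\{\,g(f(a,b,e),f(b,e,a))\approx e,\quad g(a,e)\approx h(a)\,\}.
\]
Numbering the new constants from $1$ to $8$, we start with the rules
\[
\begin{array}{llll}
a\to c_1, & b\to c_2, & e\to c_3, & f(c_1,c_2,c_3)\to c_4,\\
f(c_2,c_3,c_1)\to c_5,\quad & g(c_4,c_5)\to c_6,\quad & g(c_1,c_3)\to c_7,\quad & h(c_1)\to c_8.
\end{array}
\]
One maximal derivation is the following.
\begin{center}
\begin{tabular}{cll}
Step & MERGE & Reason for the clash\\ \hline
1 & $c_6:=c_3$ & the first equation of $P$\\
2 & $c_8:=c_7$ & the second equation of $P$\\
3 & $c_5:=c_4$ & $f(c_1,c_2,c_3)$ has the root reducts $c_4$ and, by $E$, $c_5$\\
4 & $c_3:=0$ & $g(c_4,c_4)$ has the root reducts $c_3$ and, by $N$, $0$\\
5 & $c_7:=c_1$ & $g(c_1,0)$ has the root reducts $c_7$ and, by $U$, $c_1$
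\end{tabular}
\end{center}
The resulting closure has $K=\{c_1,c_2,c_4\}$ and the rules
\[
\begin{array}{llll}
a\to c_1, & b\to c_2, & e\to 0, & f(c_1,c_2,0)\to c_4,\\
f(c_2,0,c_1)\to c_4,\quad & g(c_4,c_4)\to 0,\quad & g(c_1,0)\to c_1,\quad & h(c_1)\to c_1.
\end{array}
\]
Some of these rules are redundant. Definition~\ref{def:closure} permits this, and keeping them is what makes~\eqref{eq:name} immediate.

The term $f(e,h(h(a)),b)$ rewrites to $f(0,c_1,c_2)$ and then, modulo $E$, to $c_4$. As $f(a,b,0)$ also rewrites to $c_4$, these two terms are equal modulo $P\cup B\cup E$. The term $f(b,a,0)$ is different from them. Its normal form is $f(c_2,c_1,0)$, because $(c_2,c_1,0)$ is not a rotation of $(c_1,c_2,0)$.

\section{Conclusion}
For a fixed set of permutation equations, we have constructed a congruence closure in quadratic time by merging names until none clash. The construction covers $I$, $N$, $U$, $I\cup U$, and $N\cup U$, with the unit admitted as a name in the last three cases. Its correctness rests on one invariant and one evaluation map.

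The argument uses no theory of permutation groups. It needs only that the equations of $E$ rearrange the arguments of a single symbol, and that flat terms can be compared modulo $E$.

\begin{thebibliography}{99}
\small
\bibitem{AHU} A.~V. Aho, J.~E. Hopcroft, and J.~D. Ullman (1974): \emph{The Design and Analysis of Computer Algorithms}. Addison-Wesley.
\bibitem{Avenhaus} J.~Avenhaus (2004): \emph{Efficient algorithms for computing modulo permutation theories}. In: IJCAR 2004, LNCS 3097, pp.~415--429.
\bibitem{BK20} F.~Baader and D.~Kapur (2020): \emph{Deciding the word problem for ground identities with commutative and extensional symbols}. In: IJCAR 2020, LNCS 12166, pp.~163--180.
\bibitem{BK22} F.~Baader and D.~Kapur (2022): \emph{Deciding the word problem for ground and strongly shallow identities w.r.t.\ extensional symbols}. J. Autom. Reason. 66(3), pp.~301--329.
\bibitem{BN} F.~Baader and T.~Nipkow (1998): \emph{Term Rewriting and All That}. Cambridge University Press.
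\bibitem{Bachmair} L.~Bachmair (1991): \emph{Canonical Equational Proofs}. Birkh\"auser.
\bibitem{BTV} L.~Bachmair, A.~Tiwari, and L.~Vigneron (2003): \emph{Abstract congruence closure}. J. Autom. Reason. 31(2), pp.~129--168.
\bibitem{DST} P.~J. Downey, R.~Sethi, and R.~E. Tarjan (1980): \emph{Variations on the common subexpression problem}. J. ACM 27(4), pp.~758--771.
\bibitem{Evans} T.~Evans (1951): \emph{The word problem for abstract algebras}. J. London Math. Soc. 26, pp.~64--71.
\bibitem{Kapur97} D.~Kapur (1997): \emph{Shostak's congruence closure as completion}. In: RTA 1997, LNCS 1232, pp.~23--37.
\bibitem{Kapur23} D.~Kapur (2023): \emph{Modularity and combination of associative commutative congruence closure algorithms enriched with semantic properties}. Log. Methods Comput. Sci. 19(1), pp.~19:1--19:41.
\bibitem{Kim} D.~Kim (2025): \emph{Congruence closure modulo groups}. Log. Methods Comput. Sci. 21(1). arXiv:2310.05014.
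\bibitem{KL} D.~Kim and C.~Lynch (2021): \emph{Congruence closure modulo permutation equations}. In: SCSS 2021, EPTCS. arXiv:2109.03720.
\bibitem{Kozen} D.~Kozen (1977): \emph{Complexity of finitely presented algebras}. In: STOC 1977, pp.~164--177.
\bibitem{NO} G.~Nelson and D.~C. Oppen (1980): \emph{Fast decision procedures based on congruence closure}. J. ACM 27(2), pp.~356--364.
\bibitem{Nieuwenhuis} R.~Nieuwenhuis (1996): \emph{Basic paramodulation and decidable theories}. In: LICS 1996, pp.~473--482.
\bibitem{Plaisted} D.~A. Plaisted (1985): \emph{Semantic confluence tests and completion methods}. Inform. and Control 65, pp.~182--215.
\bibitem{Shostak} R.~E. Shostak (1978): \emph{An algorithm for reasoning about equality}. Commun. ACM 21(7), pp.~583--585.
\end{thebibliography}
\end{document}
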